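# Selection bias of the nearest neighbor regression estimate for strongly mixing processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the $k$ nearest neighbor regression estimate at a fixed point, for stationary processes with martingale difference errors and mixing coefficients $\alpha(q)=O(q^{-a})$, $a>1$. We impose moment and local continuity conditions, but no bound on joint densities. Past errors can then change the order of the neighbors and bias the estimate. For weights proportional to $(k+1-j)^s$ on the $j$-th neighbor, we give a necessary and sufficient condition on $k$ for the usual normal limit to hold over the whole class. Uniform weights need $k\gg n^{2/(1+a)}$. Tapering lowers this threshold, but only to $n^{2/(2+a)}$, which is its value for all $s>1/a$. For Lipschitz weights based on distances, $k\gg n^{1/(1+a)}$ suffices. The lower bounds are attained by bounded scalar series in which any prescribed number of consecutive values are i.i.d. with a smooth density.

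**Keywords:** nearest neighbor, $\alpha$-mixing processes, selection bias, asymptotic normality, lower bounds.

**JEL:** C14 - C22.

## 1 Introduction

For i.i.d. data, the $k$ nearest neighbor ($k$-NN) regression estimate behaves like a kernel estimate with a locally chosen bandwidth. Its asymptotic normality was studied by Mack (1981) for weights based on distances and by Stute (1984) for weights based on ranks. In that setting the choice of the neighbors does not bias their errors.

For dependent data, Yakowitz (1987) obtained mean square error bounds. Sufficient conditions for asymptotic normality were given by Yoshihara (1988), Boente and Fraiman (1990), and Mehra, Ramakrishnaiah and Sudhakara Rao (1991). Gao, Hou and Lin (2026) showed that the $k$-NN radius keeps its i.i.d. scale under geometric mixing when $k\gtrsim\log n$.

Our starting point is Rakotomarolahy (2012). That paper states the i.i.d. bias, mean square error and normal limit for an embedded time series, with either kind of weights. It assumes polynomial strong mixing and smoothness of the law of one observation, and it places no condition on the joint law of distant observations.

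We ask how far such results can go when the errors are martingale differences, as in a correctly specified autoregression. No serial correlation of the errors is then present. There is nevertheless an obstruction: the process can use past errors to sort a group of neighbors, so that those with positive errors come first. We determine the size of the resulting bias and show that it depends on the weights. To our knowledge, this separation between rank and distance weights, and the sharp thresholds below, have not appeared before. They also show that the statements of Rakotomarolahy (2012) need an additional condition.

Section 2 defines the estimate and proves the bounds. Section 3 applies them to rates of convergence, and Section 4 concludes. Three lemmas are proved in the appendix.

## 2 Weighted nearest neighbor regression estimate

Let $(X_t,Y_t)_{t\in\mathbb Z}$ be strictly stationary with values in $\mathbb R^d\times\mathbb R$. Put
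$$m(x)=E[Y_0\mid X_0=x],\qquad v(x)=\operatorname{Var}(Y_0\mid X_0=x),\qquad \varepsilon_t=Y_t-m(X_t).$$
The coefficient $\alpha(q)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over events $A$ determined by times $t\le0$ and $B$ determined by times $t\ge q$. A scalar series $(Z_t)$ is *embedded* by setting $X_t=(Z_{t-d+1},\dots,Z_t)$ and $Y_t=Z_{t+1}$.

Fix $x$. Order the observations at times $1,\dots,n$ by their Euclidean distances $R_1\le\dots\le R_n$ to $x$, breaking ties by time. Throughout, $k=k(n)\to\infty$ and $k/n\to0$. The estimate and its noise part are
$$m_n(x)=\sum_{j=1}^k w_jY_{(j)},\qquad \hat\varepsilon_n=\sum_{j=1}^k w_j\varepsilon_{(j)},\qquad \sum_{j=1}^k w_j=1 .$$
We consider two kinds of weights, each with a profile $W$ on $[0,1]$.

- *Rank weights of order $s\ge0$:* $w_j\propto(k+1-j)^s$ and $W(u)=(1-u)^s$. The uniform weights have $s=0$.
- *Distance weights:* $w_j\propto K(R_j/R_k)$ and $W(u)=K(u^{1/d})$. Here $K\ge0$ is Lipschitz on $[0,\infty)$, $K(0)>0$, and $K=0$ on $[1,\infty)$. If all these numbers vanish, take $w_j=1/k$.

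Put $\gamma^2=\int W^2/(\int W)^2$. The results are expressed through
$$\tau=n^{1/(1+a)},\qquad \theta=\min(1,\tau/k),\qquad
b_n=\begin{cases}\theta^{1+s},& s<1/a,\\ \theta^{1+1/a}\,(1+\log(1/\theta)),& s=1/a,\\ \theta^{1+1/a},& s>1/a.\end{cases}$$
The letters $c,C$ denote positive constants that do not depend on $n$.

### 2.1 Order of the selection bias

The assumptions concern the dependence, the law of one observation, and the errors.

**Assumption 2.1.** $\alpha(q)=O(q^{-a})$, where $a>1$.

**Assumption 2.2.** $X_0$ has a density that is continuous and positive at $x$, and $v$ is continuous at $x$.

**Assumption 2.3.** Let $\mathcal G_t$ be generated by $(X_u)_{u\le t}$ and $(Y_u)_{u<t}$. Then $E[\varepsilon_t\mid\mathcal G_t]=0$, and $E[|\varepsilon_t|^{2+\delta}\mid\mathcal G_t]\le C$ for some $\delta>0$.

We write $\mathcal C(a)$ for the class of processes satisfying these assumptions.

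**Theorem 2.1.** *Let the process belong to $\mathcal C(a)$ and let $k/\tau\to\infty$. For rank weights of order $s$,*
$$\hat\varepsilon_n=k^{-1/2}G_n+O_P(b_n),\qquad G_n\to_{\mathcal D}\mathcal N(0,\gamma^2v(x)).$$
*For distance weights the same holds without the term $O_P(b_n)$.*

The next theorem shows that $b_n$ is attained whenever it is not negligible against $k^{-1/2}$. Fix an even $C^\infty$ density $g$ supported in $[-1,1]$ and equal to $1$ on $[-1/4,1/4]$.

**Theorem 2.2.** *Let $a>1$, let $\nu\ge d$ be an integer, and use rank weights of order $s$. Suppose that $\sqrt k\,b_n$ is bounded away from zero on an infinite set $\mathbb S$ of sample sizes. For every $L>0$ there is a stationary martingale difference series $(Z_t)$ such that:*

*(i) any $\nu+1$ consecutive values are i.i.d. with density $g$;*

*(ii) the embedded process belongs to $\mathcal C(a)$ at $x=0$, and $m\equiv0$;*

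*(iii) for some $c>0$ and infinitely many $n\in\mathbb S$,*
$$E\,m_n(0)\ge c\,b_n,\qquad P\big(m_n(0)\ge c\,b_n+Lk^{-1/2}\big)\ge c_0 .$$
*The constant $c_0>0$ depends only on $d$ and $\nu$.*

For the upper bound, we cut space into shells of probability $1/n$. Orthogonality controls the errors from one shell to the next, and mixing limits the number of observations in crowded shells. For the lower bound, we create crowded shells and sort them by bisection. Bisection is a standard adversarial strategy in online learning, and Ben-Eliezer and Yogev (2020) used it against random sampling. Here it must be carried out by a stationary mixing series with prescribed marginals.

**Proof of Theorem 2.1.** Let $F$ be the distribution function of $\|X_0-x\|$. The variables $\xi_t=nF(\|X_t-x\|)$ are uniform on $[0,n]$. Call $c_t=\lceil\xi_t\rceil$ the shell of observation $t$, and put
$$N_i=\#\{1\le t\le n:c_t=i\},\qquad H(\lambda)=\sum_iN_i\mathbf 1\{N_i>\lambda\},\qquad \omega=k\theta^{1/4}.$$
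Lemmas 5.1 and 5.2 give
$$\max_{j\le k}|\xi_{(j)}-j|=O_P(\omega),\qquad EH(\lambda)\le Cn\lambda^{-a},\qquad \max_iN_i=O_P(\tau).\tag{2.1}$$

*Rank weights.* Set $w_j=0$ for $j>k$, $\Delta_j=w_j-w_{j+1}\ge0$ and $s'=\min(s,1)$. Every nonempty set $J$ of ranks satisfies
$$\sum_{j\in J}\Delta_j\le \frac Ck\min\{1,(|J|/k)^{s'}\}.\tag{2.2}$$
For $s\le1$ this holds because the largest decrements are the last ones. For $s>1$ it holds because $\Delta_j\le C/k^2$.

Let $\hat S_j=\sum_{i\le j}\varepsilon_{(i)}$ and $S(j)=\sum_{t=1}^n\varepsilon_t\mathbf 1\{c_t\le j\}$. Then
$$\hat\varepsilon_n=\sum_{t=1}^n w_{c_t}\varepsilon_t+\sum_{j\le k}\Delta_j\big(\hat S_j-S(j)\big).$$
Since $k\sum w_j^2\to\gamma^2$, Lemma 5.3 gives the required normal limit for the first sum multiplied by $\sqrt k$.

For the second sum, let $i(j)$ be the shell of the $j$-th neighbor and put
$$Q_i=\sum_{t=1}^n\big(|\varepsilon_t|-E[|\varepsilon_t|\mid\mathcal G_t]\big)\mathbf 1\{c_t=i\}.$$
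The sums $\hat S_j$ and $S(i(j))$ differ only by terms in shell $i(j)$. Hence
$$|\hat S_j-S(j)|\le|S(i(j))-S(j)|+|Q_{i(j)}|+CN_{i(j)}.\tag{2.3}$$
By (2.1), it suffices to work, for each fixed $M\ge1$, on the event where $\max_{j\le k}|i(j)-j|\le M\omega$ and $\max_i N_i\le M\tau$.

By Assumption 2.3, the increments $S(i)-S(i-1)$ are orthogonal with bounded second moments, and $EQ_i^2\le C$. The Rademacher–Menshov inequality (Doob, 1953, Chapter IV) states that orthogonal variables satisfy
$$E\max_{i\le r}(\zeta_1+\dots+\zeta_i)^2\le(\log_24r)^2\sum_{i\le r}E\zeta_i^2.$$
Therefore, uniformly in $j\le k$,
$$E\max_{|i-j|\le M\omega}\big(|S(i)-S(j)|+|Q_i|\big)\le C\sqrt\omega\log k .$$
After summation against $\Delta_j$, the first two terms of (2.3) contribute $O_P(k^{-1/2}\theta^{1/8}\log k)$. If $\theta\le k^{-1/8}$, this order is $o(k^{-1/2})$. Otherwise it is $O(b_n)$, because $b_n\ge\theta^2\ge k^{-1/4}$.

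For the last term of (2.3), write
$$\sum_j\Delta_jN_{i(j)}=\int_0^{M\tau}\sum_j\Delta_j\mathbf 1\{N_{i(j)}>\lambda\}\,d\lambda .$$
At most $H(\lambda)$ ranks contribute to the integrand. By (2.1), (2.2) and Jensen's inequality, the expectation of the integral is at most
$$\frac Ck\int_0^{M\tau}\min\Big\{1,\Big(\frac n{k\lambda^a}\Big)^{s'}\Big\}d\lambda
=C\theta\int_0^M\min\{1,(\theta y^{-a})^{s'}\}\,dy .$$
Splitting the last integral at $y=\theta^{1/a}$ gives $O(b_n)$ in each of the three cases.

*Distance weights.* Define $r$ by $nF(r)=k$. Assumption 2.2 and (2.1) give $R_k/r\to1$ in probability. Put $K_z(y)=K(y/z)$ and
$$\tilde S(y)=\sum_{t=1}^n\varepsilon_t\mathbf 1\{\|X_t-x\|\le yr\}.$$
For $0<z\le2$,
$$\sum_{t=1}^nK_z(\|X_t-x\|/r)\,\varepsilon_t=-\int_0^2\tilde S(y)K_z'(y)\,dy .$$
We have $E\int_0^2\tilde S^2\le Ck$, and $K'_z\to K'$ in $L^2$ as $z\to1$. So replacing $z=R_k/r$ by $1$ changes this sum by $o_P(\sqrt k)$.

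Since $K$ is Lipschitz, the same replacement changes the normalizing sum $\sum_tK_z(\|X_t-x\|/r)$ by $o_P(k)$. At $z=1$ that sum is $k(\int W+o_P(1))$ by Lemma 5.1. Finally, $(n/k)EK(\|X_0-x\|/r)^2\to\int W^2$, so Lemma 5.3 completes the proof. ∎

**Proof of Theorem 2.2.**

*Step 1: construction.* Start with i.i.d. variables $\sigma_tA_t$ of density $g$, where $\sigma_t$ is the sign and $A_t$ the modulus. Call $t$ *high* if $A_t\ge1/4$; this has probability $1/2$. Let $U_t^0$ be the volume of the ball in $\mathbb R^d$ of radius $\|(A_{t-d+1},\dots,A_t)\|$. Let $\kappa\le1/2$ be the volume of the ball of radius $1/4$. Then $P(U_t^0\le y)=y$ for $y\le\kappa$.

Call $t$ a *site* if $U_t^0<\kappa$ and the $\nu$ times on each side of its *block* $\{t-d+1,\dots,t\}$ are high. Blocks of distinct sites are separated by at least $\nu$ high times. We obtain $(Z_t)$ by rescaling the moduli in each such block by a common factor, so that $U_t^0$ becomes a new value $U_t\in(0,\kappa)$. All signs and all other moduli are kept.

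To define $U_t$, take a countable family of *types* $(I,T,\eta)$. The $I$ are disjoint subintervals of $(0,\kappa/2)$, the $T$ are positive integers, $\eta>0$, and
$$\sum_{\text{types with }T\ge q}|I|=O(q^{-a}).\tag{2.4}$$
Independently for each type and each time $u$, a *burst* starts at $u$ with probability $|I|/T$. It covers the times $u,\dots,u+T-1$ and carries an independent mark $\Theta$, uniform on $I$. It *owns* those of its times that no other burst covers. For each type, let $\pi\le|I|$ be the probability that time $0$ is owned by a burst of that type.

At a site $t$ we apply the following rules, with independent auxiliary randomness.

(a) If $U_t^0>\kappa/2$ and $t$ is owned by a burst started at $u$, call $t$ a *member* of that burst and set
$$U_t=\Theta+\eta\sum_{\text{sites }t':\ u\le t'<t}2^{u-t'-1}\sigma_{t'+1},\tag{2.5}$$
reduced modulo $|I|$ into $I$.

(b) If $U_t^0$ lies in the interval $I$ of a type, then with probability $\kappa\pi/(2|I|)\le1/4$ call $t$ *removed* and draw $U_t$ uniformly from $(\kappa/2,\kappa)$.

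(c) In all other cases set $U_t=U_t^0$.

*Step 2: proof of (i) and (ii).* The series is stationary and bounded by $1$. The only signs on which $|Z_t|$ depends precede time $t$. Thus $\sigma_t$ is independent of $(|Z_t|,Z_{t-1},Z_{t-2},\dots)$, and $(Z_t)$ is a martingale difference series.

Condition on the set of sites, the directions of their blocks, the moduli outside these blocks, and all signs. At a site, $U_t^0$ is then uniform on $(0,\kappa)$. The value (2.5) is uniform on $I$, because $\Theta$ is. For each type, rule (a) moves mass $\pi/2$ from the uniform law on $(\kappa/2,\kappa)$ to the uniform law on $I$, and rule (b) moves the same mass back. So $U_t$ has the same conditional law as $U_t^0$. Any $\nu+1$ consecutive times meet at most one block, which proves (i).

Now delete the bursts that start before time $q/2$, leaving rule (b) unchanged. For large $q$, the resulting values at times $t\ge q$ are independent of $(Z_t)_{t\le0}$. They agree with $(Z_t)_{t\ge q}$ unless a deleted burst covers time $q$. That event has probability at most $\sum_{T\ge q/2}|I|$. By (2.4), $\alpha(q)=O(q^{-a})$, and (ii) follows.

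We also record a bound on the number of members. Put $\beta=4^{-\nu}\kappa/8$. Given that a burst occurs, each of its $T$ times is covered by another burst with probability at most $\sum|I|\le1/4$. Each is therefore a member with probability at least $2\beta$. Consequently,
$$P(\text{the burst has at least }\beta T\text{ members})\ge\beta .\tag{2.6}$$
This remains true if we also condition on the absence of specified other bursts.

*Step 3: choice of the types.* Passing to a subset of $\mathbb S$, we may assume that $\theta\to0$ or that $\inf\theta>0$. Let $M$ be a large constant. To a sample size $n$ we attach one or more types, with intervals
$$I_h=\Big(\frac{k-2h}n,\frac{k-h}n\Big),\qquad h\le k/8 .$$

- **Case A:** $\inf\theta>0$, or $\theta\to0$ and $s<1/a$. Use one type, with $h=k/8$ in the first situation and $h=M\tau$ in the second. Take $T=\lceil6h/\beta\rceil$.
- **Case B:** $\theta\to0$ and $s\ge1/a$. Use $h=k2^{-i}$ for the integers $3\le i\le3+\frac18\log_2(1/\theta)$. Take $T_h=\lceil M(n/h)^{1/a}\rceil$.

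In both cases $|I_h|=O(T^{-a})$, $T\to\infty$ and $T=o(n)$, uniformly over these types.

Select an increasing sequence of large sample sizes, called *stages*, each with $2k/n<\kappa/2$. If $n'$ is the stage after $n$, require that $k(n')/n'\le n^{-2}$, and that all its lengths $T$ exceed twice those of stage $n$. Use the types of all stages. Their intervals are disjoint, and (2.4) follows by summing geometric series within and across stages. At stage $n$, the intervals of earlier stages lie above $2k/n$, and those of later stages lie below $n^{-2}$.

Finally, choose $\eta$ at stage $n$ so small that the following holds with probability at least $1-1/n$. For the bursts of this stage that meet $[1,n]$, the intervals $[\Theta-\eta,\Theta+\eta]$ are disjoint, lie inside their respective intervals $I$, and contain none of $U_1^0,\dots,U_n^0$. We call this event *separation*. Such an $\eta$ exists because the marks are independent and have continuous laws.

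*Step 4: the conditional mean.* Fix a stage $n$. For $y\le2k/n$, let $N^\circ(y)$ count the times $t\in[1,n]$ with $U_t^0\le y$ that are not removed. The indicators in this count have a dependence range fixed by $d$ and $\nu$, so
$$\operatorname{Var}N^\circ(y)\le Ck.\tag{2.7}$$
Also $EN^\circ(2k/n)\ge7k/4$. Let $\Omega_n$ be the event that $N^\circ(2k/n)\ge k$, separation holds, and no burst of a later stage meets $[1,n]$. The last condition fails with probability at most $(n+1)n^{-2}$. Hence $P(\Omega_n^c)=O(1/k)$.

Let $\mathcal T$ be the set of $t\in[1,n]$ for which $X_t$ lies in the ball of volume $2k/n$ about $0$. By (i), $E|\mathcal T|=2k$. A window $\{t-d+1,\dots,t\}$ that meets the block of a site without being equal to it contains a high time, so that $t\notin\mathcal T$.

It follows that, on $\Omega_n$, the set $\mathcal T$ consists of the times counted by $N^\circ(2k/n)$ and the members in $[1,n]$ of bursts of the current stage. It contains the $k$ nearest neighbors. It also follows that $Y_t=\sigma_{t+1}A_{t+1}$ for $t\in\mathcal T$, since $t+1$ lies in the block of no site.

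Let $\mathcal K$ be generated by the set of high times, the moduli at the other times, the bursts with their marks, and the auxiliary randomness. Both $\Omega_n$ and $\mathcal T$ are $\mathcal K$-measurable. Given $\mathcal K$, the responses $Y_t$, $t\in\mathcal T$, are independent and symmetric. For members, their moduli are i.i.d. with mean $\bar z=E[A_0\mid A_0\ge1/4]\ge1/4$.

On $\Omega_n$, the $B$ members of a burst in $[1,n]$ occupy a $\mathcal K$-measurable interval of ranks. If $t'<t$ are two of them, then $U_t-U_{t'}$ has the sign of $\sigma_{t'+1}$. Indeed, by (2.5), the first term of the difference exceeds the sum of the others in absolute value. The order of the members thus depends only on the signs of their responses, and **all members with positive responses precede all members with negative responses**.

Let $B_+$ be the number of positive responses; it is conditionally binomial $(B,1/2)$. The sum of the first $i$ responses of the burst has conditional mean $\bar z\varphi_B(i)$, where
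$$\varphi_B(i)=E\min(i,2B_+-i).$$
This function is concave and vanishes at $0$ and $B$. Since $E|2B_+-B|\le\sqrt B$, we get
$$\varphi_B(i)\ge0,\qquad\varphi_B(i)\ge\min(i,B-i)-\sqrt B\qquad(0\le i\le B).\tag{2.8}$$
Put $\phi_j=\varphi_B(i)$ if rank $j$ is the $i$-th rank of a burst of size $B$, and $\phi_j=0$ otherwise. On $\Omega_n$, summation by parts gives
$$\mu:=E[m_n(0)\mid\mathcal K]=\bar z\sum_{j\le k}\Delta_j\phi_j\ \ge0.\tag{2.9}$$

Given $\mathcal K$, the bursts and the remaining neighbors contribute independently to $m_n(0)$. Given also the signs, the contribution of a burst has variance at most $Bw_1^2$. Its mean is then a $2w_1$-Lipschitz function of $B_+$, and so has variance at most $Bw_1^2$. Therefore
$$E\big[(m_n(0)-\mu)^2\mathbf 1_{\Omega_n}\big]\le2w_1^2E|\mathcal T|\le C/k,\tag{2.10}$$
with $C$ independent of $M$.

*Step 5: the size of $\mu$.* In this step the stage is large and the constants do not depend on $M$.

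In Case A, a burst of the current type starts at each time with probability $h/(nT)$, and $h/T\to\beta/6$. By (2.6), the following event has probability at least some $c_1=c_1(\beta)>0$: exactly one such burst meets $[1,n]$, it lies inside $[1,n]$, and it has $B\ge6h$ members.

The mean of $N^\circ$ is at least $k-2h-1$ at the left end of $I_h$ and at most $k-h$ at the right end. By (2.7) and monotonicity, outside an event of probability $Ck/h^2$,
$$k-3h\le N^\circ(y)\le k-h/2\qquad\text{for all }y\in I_h.$$
The exceptional probability is below $c_1/2$ for large $M$. Indeed, either $h=k/8$, or $h=M\tau$ and $\tau\ge kb_n\ge c\sqrt k$.

On these events and $\Omega_n$, every rank in $[k-h/4,k]$ has a position between $h/4$ and $3h$ in the burst. Since $6h\le B\le T$, (2.8) gives $\phi_j\ge h/8$ at those ranks. Their decrements sum to at least $c(h/k)^s/k$. Hence
$$\mu\ge c(h/k)^{1+s}.$$
This is a positive constant if $\inf\theta>0$, and it is at least $cMb_n$ otherwise.

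In Case B, let $D_h$ count the bursts of type $h$ that lie inside $[1,n]$ and have at least $\beta T_h$ members. Since $h\ge k\theta^{1/8}/8$, both $h/\omega$ and $h/T_h$ tend to infinity uniformly in $h$. By (2.6) and comparison with a binomial variable,
$$ED_h\ge\frac{\beta h}{2T_h},\qquad\|D_h\|_2\le\frac{2h}{T_h}.$$
The constructed process belongs to $\mathcal C(a)$, so (2.1) applies along the stages. With probability tending to one, for every $h$ the members of these bursts have ranks in $[k-3h,k-h/2]$. At such ranks $\Delta_j\ge ch^{s-1}k^{-1-s}$. Also $\sum_i\varphi_B(i)\ge B^2/8$ for large $B$, by (2.8). Thus (2.9) gives $\mu\ge c\Gamma$, where
$$\Gamma=k^{-1-s}\sum_hh^{s-1}T_h^2D_h .$$
Put $\Lambda=\sum_h(h/k)^sT_h/k$. Then $E\Gamma\ge\beta\Lambda/2$ and $\|\Gamma\|_2\le2\Lambda$. The Paley–Zygmund inequality gives $P(\Gamma\ge\beta\Lambda/4)\ge\beta^2/64$. Moreover,
$$\Lambda\ge M\theta^{1+1/a}\sum_i2^{-i(s-1/a)}\ge cMb_n .$$

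We have shown that $P(\Omega_n\cap\{\mu\ge\mu_n\})\ge2c_0$, with $c_0$ depending only on $\beta$. Here $\mu_n=cMb_n$ if $\theta\to0$, and $\mu_n=c$ otherwise. By (2.9) and (2.10),
$$Em_n(0)\ge2c_0\mu_n-O(1/k),\qquad P\big(m_n(0)\ge\mu_n-Ck^{-1/2}\big)\ge c_0 .$$
Since $ck^{-1/2}\le b_n\le1$ on $\mathbb S$, taking $M$ large proves (iii). ∎

### 2.2 Asymptotic normality

The two bounds give the exact range of $k$ in which rank weights have the usual limit.

**Theorem 2.3.** *Let $a>1$ and use rank weights of order $s$. The convergence*
$$\sqrt k\,\hat\varepsilon_n\to_{\mathcal D}\mathcal N(0,\gamma^2v(x))\tag{2.11}$$
*holds for every process in $\mathcal C(a)$ if and only if $\sqrt k\,b_n\to0$. For $s\ne1/a$, this condition is*
$$k/n^{Q^*}\to\infty,\qquad Q^*=\frac{2(1+\bar s)}{(1+a)(1+2\bar s)},\qquad\bar s=\min(s,1/a).$$
*For distance weights, (2.11) holds throughout $\mathcal C(a)$ whenever $k/n^{1/(1+a)}\to\infty$.*

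In particular, $Q^*=2/(1+a)$ for uniform weights and $Q^*=2/(2+a)$ for every $s>1/a$.

**Corollary 2.1.** *Consider a process in $\mathcal C(a)$ with $v(x)>0$ and*
$$|m(x')-m(x)|\le C\|x'-x\|^p\quad\text{for all }x',\tag{2.12}$$
*where $0<p\le1$. Use rank weights with $\sqrt k\,(b_n+(k/n)^{p/d})\to0$, and let $\hat v$ be consistent for $v(x)$. Then, for each $z>0$, the interval $m_n(x)\pm z\gamma\sqrt{\hat v/k}$ covers $m(x)$ with probability tending to $P(|\mathcal N(0,1)|\le z)$.*

**Proof of Theorem 2.3.** If $\sqrt k\,b_n\to0$, then $\theta\to0$ and Theorem 2.1 gives (2.11). That theorem also covers distance weights.

If $\sqrt k\,b_n\not\to0$, choose $L$ so that a centered normal variable of variance $\gamma^2\int y^2g(y)\,dy$ exceeds $L$ with probability less than $c_0$. The series of Theorem 2.2 then violates (2.11) at $0$. Translating $X_t$ gives a counterexample at any $x$. The formula for $Q^*$ follows from the definition of $b_n$. ∎

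**Proof of Corollary 2.1.** By (2.1) and (2.12),
$$|m_n(x)-m(x)-\hat\varepsilon_n|\le CR_k^p=O_P\big((k/n)^{p/d}\big).\tag{2.13}$$
Now apply Theorem 2.3. ∎

**Remark 2.1.** The series of Theorem 2.2 satisfies Assumptions 2.1 and 2.2 of Rakotomarolahy (2012) for every smoothness order $p$, and rank weights satisfy Assumption 2.3 of that paper. Take its choice $k=[n^{2p/(2p+d)}]$. Then $\sqrt k\,b_n\to\infty$ for uniform weights if $1<a<1+d/p$, and for every $s$ if $1<a<d/p$. In these ranges, the bias and mean square error bounds stated there fail. The computation (2.16)–(2.20) of that paper omits the dependence of a neighbor's weight on the other observations.

**Remark 2.2.** For $s<1/a$, centering at $Em_n$, or at any other constants, does not restore (2.11). In Case A, with probability at least $1/2$, $\Omega_n$ holds and no burst of the current stage meets $[1,n]$. On this event $\mu=0$, so (2.10) gives $P(|m_n(0)|\le Ck^{-1/2})\ge1/4$, with $C$ independent of $L$. For large $L$, this and (iii) exclude the stated normal limit under any centering.

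**Remark 2.3.** Lemmas 5.1 and 5.3 show that the average error over the fixed ball of probability $k/n$ has the usual normal limit as soon as $k\gg\tau$. The average over the $k$ nearest neighbors needs $k\gg\tau^2$. The failure also occurs with i.i.d. errors: the proof of Theorem 2.2 applies to the responses $Y_t=\sigma_{t+1}$, with $\bar z=1$.

## 3 Application to rates of convergence

For i.i.d. data satisfying (2.12), the optimal pointwise rate is $n^{-p/(2p+d)}$ (Stone, 1980). By Theorem 2.1 and (2.13), distance weights attain it in $\mathcal C(a)$ when $a>\max(1,d/(2p))$. Rank weights can miss it for every choice of $k$.

**Corollary 3.1.** *Let $a>1$, $0<p\le1$ and $s\ne1/a$, and put*
$$\rho=\min\Big\{\frac p{2p+d},\ \frac a{1+a}\cdot\frac{p(1+\bar s)}{p+d(1+\bar s)}\Big\}.$$
*With rank weights of order $s$ and $k=\lceil n^{1-\rho d/p}\rceil$, we have $m_n(x)-m(x)=O_P(n^{-\rho})$ for every process in $\mathcal C(a)$ satisfying (2.12). No deterministic sequence with $k\to\infty$ and $k/n\to0$ gives $o_P(n^{-\rho})$ for all such processes.*

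**Proof.** For the stated $k$, each of $(k/n)^{p/d}$, $k^{-1/2}$ and $b_n$ is $O(n^{-\rho})$. Theorem 2.1 and (2.13) give the upper bound.

For an arbitrary sequence $k$, the largest of these three quantities is at least $n^{-\rho}$. Pass to a subsequence on which the same one is largest. If it is the first, take an i.i.d. design, uniform near $x$ and bounded, with $Y_t=\|X_t-x\|^p$. If it is the second, take the same design with independent random signs as responses. If it is the third, apply Theorem 2.2. ∎

For example, let $d=2$, $p=1$ and $a=3/2$. The best rate for uniform weights is $n^{-1/5}$. Rank weights of any order $s>2/3$ improve it to exactly $n^{-3/13}$. Distance weights attain the i.i.d. rate $n^{-1/4}$.

## 4 Conclusion

Under polynomial strong mixing without bounds on joint densities, martingale difference errors do not prevent a selection bias in the $k$-NN estimate. For rank weights of order $s$ and $k\gg n^{1/(1+a)}$, the noise part has worst-case order $k^{-1/2}+b_n$ in probability over $\mathcal C(a)$. The usual normal limit holds throughout this class exactly when the second term is negligible. Increasing $s$ beyond $1/a$ brings no further gain in order, whereas Lipschitz distance weights remove the second term.

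## 5 Appendix

We keep the hypotheses and notation of Theorem 2.1 and its proof. We use Ibragimov's (1962) inequality: if $f$ and $f'$ are determined by a past and a future at lag $q$, then $|\operatorname{Cov}(f,f')|\le4\alpha(q)\|f\|_\infty\|f'\|_\infty$.

**Lemma 5.1.** *Let $f_t=f_n(X_t,Y_t)\in[0,1]$ satisfy $nEf_0\le2k$. Then*
$$E\Big|\sum_{t=1}^n(f_t-Ef_t)\Big|\le C\sqrt{k\tau}.$$
*Moreover, $\max_{j\le k}|\xi_{(j)}-j|=O_P(\omega)$.*

**Proof.** Let $q=\lceil\tau\rceil$, and let $\bar f_t$ be the conditional expectation of $f_t$ given the observations up to time $t-q$. Then $\sum_tE|\bar f_t-Ef_t|\le4n\alpha(q)\le C\tau$. The variables $f_t-\bar f_t$ are centered, have variance at most $2k/n$, and are uncorrelated at lags of at least $q$. Their sum has variance at most $4kq$. This proves the first claim.

Apply it to $N(y)=\#\{1\le t\le n:\xi_t\le y\}$ on a grid of $O(k/\omega)$ points in $[0,2k]$ with spacing at most $\omega$. By monotonicity,
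$$E\sup_{y\le2k}|N(y)-y|\le\omega+C(k/\omega)\sqrt{k\tau}\le C\omega .$$
Since $\omega=o(k)$, inverting $N$ gives the second claim. ∎

**Lemma 5.2.** *For all $\lambda>0$, we have $EH(\lambda)\le Cn\lambda^{-a}$ and $P(\max_iN_i>\lambda)\le Cn\lambda^{-1-a}$.*

**Proof.** Put
$$V_t=\#\{u:t-n<u\le t,\ c_u=c_t\},\qquad \psi(\lambda)=P(V_0\ge\lambda),\qquad \Psi=\sup_{\lambda>0}\lambda^a\psi(\lambda).$$
Since $V_0\le n$, $\Psi$ is finite. Let $J$ consist of at most $n$ consecutive times, and let $N_i(J)$ count its visits to shell $i$. At least half of these visits have $V_t\ge N_i(J)/2$. Hence
$$E\sum_iN_i(J)\mathbf 1\{N_i(J)\ge\lambda\}\le2|J|\,\psi(\lambda/2).\tag{5.1}$$
By (5.1) and Markov's inequality, both claims follow once $\Psi$ is bounded independently of $n$.

Let $4\le\lambda\le n$ and $q=\lfloor\lambda/2\rfloor$. Let $l^*$ be the largest integer with $2^{l^*}q<n$. For $0\le l\le l^*$, put
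$$J_l=\{u:2^lq\le-u<\min(2^{l+1}q,n)\},\qquad y_l=\tfrac14(1-2^{-\chi})\big(2^{-\chi l}+2^{-\chi(l^*-l)}\big),$$
where $\chi=\frac12\min\{a-1,1/(1+a)\}$. Then $\sum_ly_l\le1/2$.

Let $\mathcal A_l$ be the set of shells visited at least $y_l\lambda$ times during $J_l$, so that $|\mathcal A_l|\le2^l/y_l$. If $V_0\ge\lambda$, then at least $\lambda/2$ of the visits it counts fall in $\bigcup_l J_l$. So the shell at time $0$ belongs to some $\mathcal A_l$.

Write $i_0$ for that shell. We use a randomization from Rio (2017, Chapter 1). Averaging over independent random signs $(e_i)$, held fixed inside the covariance, gives
$$P(i_0\in\mathcal A_l)-\frac{E|\mathcal A_l|}n
=E_e\operatorname{Cov}\Big(\sum_{i\in\mathcal A_l}e_i,\ e_{i_0}\Big)
\le4\alpha(2^lq)\frac{2^l}{y_l}\le C\lambda^{-a}2^{-(a-1-\chi)l}.$$
By (5.1) and $|J_l|\le n2^{l-l^*}$,
$$\frac{E|\mathcal A_l|}n\le C\Psi\,2^{l-l^*}(y_l\lambda)^{-1-a}\le C\Psi\lambda^{-1-a}\,2^{-(1-\chi(1+a))(l^*-l)}.$$
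Summing over $l$ yields $\lambda^a\psi(\lambda)\le C_1+C_1\Psi/\lambda$, with $C_1\ge2$ independent of $n$. Treating $\lambda<2C_1$ and $\lambda\ge2C_1$ separately, we obtain
$$\Psi\le\max\{(2C_1)^a,\ C_1+\Psi/2\}.$$
Hence $\Psi\le(2C_1)^a$. ∎

**Lemma 5.3.** *Let $f_t=f_n(X_t)\in[0,C]$ vanish when $\xi_t>k$, and suppose that $(n/k)Ef_0^2\to\ell$. Then*
$$k^{-1/2}\sum_{t=1}^nf_t\varepsilon_t\to_{\mathcal D}\mathcal N(0,\ell v(x)).$$

**Proof.** The variables $\zeta_t=k^{-1/2}f_t\varepsilon_t$ form a martingale difference array. By McLeish (1974, Theorem 2.3), it suffices to show that $\max_t|\zeta_t|\to0$ in $L^2$ and that $\sum_t\zeta_t^2\to\ell v(x)$ in probability.

The first condition follows from $\sum_tE|\zeta_t|^{2+\delta}\le Ck^{-\delta/2}$. For the second, $E\sum_t\zeta_t^2\to\ell v(x)$ by Assumption 2.2. Replacing $\varepsilon_t^2$ by $\min(\varepsilon_t^2,M)$ changes $\sum_t\zeta_t^2$ by at most $CM^{-\delta/2}$ in $L^1$. By Lemma 5.1, the truncated sum is within $CM\sqrt{\tau/k}$ of its mean in $L^1$. Let $n\to\infty$ and then $M\to\infty$. ∎
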